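# Consistent query answers under group-by sum constraints: a complexity classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flesca, Furfaro and Parisi proved that consistent answering of ground atomic queries under aggregate constraints is $\Pi_2^p$-complete for set-minimal repairs and $\Theta_2^p$-complete for card-minimal repairs. We sharpen both results to a classification for the constraints stating that a stored total is the sum of a group of facts. The classification covers every fixed family of groupings, on tables that may be sparse and may omit totals. Values range over $\mathbb R$, $\mathbb Z$, $\mathbb R_{\ge0}$ or $\mathbb N$, and the totals are either all trusted or all updatable. The set-minimal problem is in P, coNP-complete or $\Pi_2^p$-complete. The card-minimal problem is in P, DP-complete or $\Theta_2^p$-complete. We determine which case applies, both for binary numbers and for unary integers.

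## 1 Introduction

Numerical data are usually published together with totals. When a table has been scanned or copied incorrectly, the totals reveal the inconsistency but do not locate it. One can then consider all minimal ways of correcting the values, and accept a statement only if it holds after each of them. Minimality may refer to the set of corrected cells (*set*-minimal semantics) or to their number (*card*-minimal semantics).

**Example 1.** Consider the following report, whose grand total is printed as 200.

| Region | Shop 1 | Shop 2 | Subtotal |
|---|---|---|---|
| North | 40 | 60 | 130 |
| South | 50 | 20 | 90 |

Each region needs a correction. After one correction, the North subtotal is 100 or 130, and the South subtotal is 70 or 90. Only $130+70$ matches the grand total. Thus "the South subtotal is 70" holds in every card-minimal repair. It fails in the set-minimal repair that corrects one shop in each region and the grand total.

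The known worst-case bounds for this kind of reasoning concern a rich constraint language. They do not say whether a table with subtotals, or with row and column totals, is hard to query. We answer this question for every fixed family of groupings.

### 1.1 Related Work

Consistent answers were defined through repairs by Arenas, Bertossi and Chomicki [1]. Flesca, Furfaro and Parisi [6] introduced the framework used here, in which linear constraints on sum queries are restored by updating measure values. Their Theorems 3 and 4 show that consistent answering is $\Pi_2^p$-complete under the set-minimal semantics and complete for $\Theta_2^p=\Delta_2^p[\log n]$ under the card-minimal one. Their reductions simulate circuits, using inequalities and selection conditions on the values being repaired.

Their later work [7, 8] studies *steady* constraints, in which measure values do not affect which tuples are summed. Both lower bounds persist for integer measures. For rational measures the set-minimal problem becomes coNP-complete. These bounds are worst cases over all steady constraints, of which ours are a subclass. Bertossi et al. [2] study numerical repairs under a different distance.

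Changing the fewest values is also the Fellegi–Holt principle of statistical editing [5]. Liu et al. [12] recently studied it for complete two-way tables over the reals. They express the least number of corrections through balanced sets of rows and columns, as Verhoeff [19] did for debts. They also prove NP-completeness of the associated threshold problem for binary numbers, and characterize when the optimum is unique. Our reduction for rows and columns uses the same count of connected components.

Several other ideas are borrowed.

- Lemma 4 adapts the description of matroid components by fundamental circuits [14].
- Our reduction for a single total is the usual one for dummy players in weighted voting [13].
- Our wires follow the encodings of linear systems in three-way tables by De Loera and Onn [3].
- Forcing an update by storing an impossible value comes from [6].
- Comparing two optima threshold by threshold is in the style of Wagner [20].

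### 1.2 Main Contribution

We refine Theorems 3 and 4 of [6] into classifications for group-by sum constraints (Theorems 1–3 below). The main parameter is the *width* of the family of groupings, that is, the largest number of pairwise incomparable groupings. Three consequences stand out.

1. The lower bounds of [6] hold for much weaker constraints. Row and column totals give $\Theta_2^p$-hardness. Three incomparable groupings over the natural numbers give $\Pi_2^p$-hardness. Both results hold for unary numbers, with trusted or updatable totals. Among group-by constraints, neither number of groupings can be reduced unless the polynomial hierarchy collapses.
2. For nested updatable totals and binary numbers, the card-minimal problem is in P with one level, DP-complete with two levels, and $\Theta_2^p$-complete with three or more.
3. The set-minimal problem is in P over $\mathbb R$, and over $\mathbb Z$ when totals are updatable or the width is at most two. The algorithm over $\mathbb R$ applies to all steady equality constraints.

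## 2 Preliminaries

We consider data complexity: the scheme and the constraints are fixed, and the database and the query form the input. Numbers are rationals written in binary unless stated otherwise. Reductions are polynomial-time many-one reductions. DP is the class of intersections of an NP language with a coNP language [16].

### 2.1 Group-by constraints

Fix a finite set $\mathcal A$ of dimension attributes and a nonempty family $H$ of subsets of $\mathcal A$, called *groupings*. The scheme has a relation $\mathit{Fact}(\mathit{Id},\mathcal A,\mathit{Val})$ with key $\mathit{Id}$. For each $X\in H$ it has a relation $\mathit{Total}_X(X,\mathit{Val})$ with key $X$.

**Definition 1 (Group-by constraint).** In the syntax of [6], the constraint for $X$ is
$$\mathit{Total}_X(\bar y,\_)\implies \chi_X(\bar y)-\tau_X(\bar y)=0 .$$
Here $\chi_X(\bar y)$ and $\tau_X(\bar y)$ sum $\mathit{Val}$ over the tuples with $X=\bar y$ in $\mathit{Fact}$ and in $\mathit{Total}_X$, respectively. An empty sum is 0.

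A combination of dimension values need not have a fact, and a group need not have a stored total. We write $\mathrm{wd}(H)$ for the width of $H$ under inclusion. If $\mathrm{wd}(H)=1$, then $H$ is a *chain*, as in Example 1. Row and column totals have width 2.

All values, before and after a repair, lie in a domain $\Delta\in\{\mathbb R,\mathbb Z,\mathbb R_{\ge0},\mathbb N\}$. The first two domains are called *signed*. The other two are expressed in the language of [6] by one additional constraint, saying that each fact is nonnegative.

### 2.2 Updates

A *cell* is a fact or a total, and $a_c$ is the stored value of cell $c$. We write $f\in g$ when fact $f$ belongs to the group of total $g$. There are two *modes*. With *trusted* totals, only facts can be updated. With *updatable* totals, every cell can be updated, as in the cash-budget example of [6].

**Definition 2 (Repair).** A repair is a vector $x$ of values in $\Delta$, indexed by the cells, that agrees with $a$ on the cells that cannot be updated and satisfies
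$$x_g=\sum_{f\in g}x_f\qquad\text{for every total } g. \tag{1}$$
Its set of changed cells is $\lambda(x)=\{c: x_c\ne a_c\}$.

## 3 Repairing inconsistent databases

Let $S$ be a set of updatable cells. A repair is *within* $S$ if $\lambda(x)\subseteq S$, and $S$ is *sufficient* if such a repair exists. Supersets of sufficient sets are sufficient.

**Lemma 1.** *If $\mathrm{wd}(H)\le2$, the matrix of (1) is totally unimodular. If moreover the stored values are integers, the real (or nonnegative real) repairs within $S$ form the convex hull of the integer ones. This remains true after adding an integer bound on a cell.*

*Proof.* By Dilworth's theorem, $H$ is a union of two chains. The groups of a chain form a laminar family, and the incidence matrix of a union of two laminar families is totally unimodular [17, Theorem 41.11]. Sign changes and additional unit rows or columns preserve this property. The rest is the Hoffman–Kruskal theorem. ∎

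### 3.1 Minimal repairs

A repair $x$ is *set-minimal* if $\lambda(x)$ is an inclusion-minimal sufficient set. It is *card-minimal* if $\lambda(x)$ is a sufficient set of least size. A cell $c$ is *relevant* if some set-minimal repair changes it. Equivalently, some set $T$ is insufficient while $T\cup\{c\}$ is sufficient.

The next lemma turns relevance into a question about the optimum of a linear objective. Call a fact *void* if its stored value exceeds that of every total.

**Lemma 2.** *Let $\Delta$ be $\mathbb R_{\ge0}$ or $\mathbb N$, in either mode. Suppose that a database has a total $g=\{c,s\}\cup U$, where the facts $c,s\notin U$ belong to no other total and $s$ is void. Let $D'$ be the database without $g,c,s$. For a set $S$ of updatable cells of $D'$, let $\mu(S)$ be the minimum of $\sum_{u\in U}x_u$ over the repairs of $D'$ within $S$, or $\infty$ if there is none. Then $c$ is relevant if and only if some $S$ satisfies*
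$$a_g-a_c<\mu(S)\le a_g. \tag{2}$$
*One may require $S$ to contain all facts of $D'$ that are void in the original database.*

*Proof.* Suppose that $T$ is insufficient and $T\cup\{c\}$ is sufficient. Then $g\notin T$, since otherwise we could restore $c$ and adjust $g$. As $a_s>a_g$, it follows that $s\in T$. So $T=S\cup\{s\}$ for a set $S$ of cells of $D'$.

For any set of this form, $T\cup\{c\}$ is sufficient exactly when $\mu(S)\le a_g$, and $T$ is sufficient exactly when $\mu(S)+a_c\le a_g$. This gives (2).

If (2) holds, a void fact outside $S$ belongs neither to $U$ nor to a total of $D'$ outside $S$. Adding it to $S$ therefore leaves $\mu(S)$ unchanged. ∎

### 3.2 Consistent query answers

As in [6], a query is a ground atom. Because of the keys, it has the form "$x_c=\kappa$" for a cell $c$ and a value $\kappa\in\Delta$, unless it matches no tuple.

**Definition 3 (Consistent answer).** $\mathrm{CQA}^{set}$ asks whether the query holds in every set-minimal repair, and $\mathrm{CQA}^{card}$ asks whether it holds in every card-minimal repair. If there is no repair, the answer is true.

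In particular, the set-minimal answer to $x_c=a_c$ is false exactly when $c$ is relevant.

For upper bounds we may assume that the query concerns an updatable cell. Any other query holds either in all repairs or in none, and we can tell which. In the second case it is equivalent to $x_c=1$ for an extra fact $c$ that has stored value 0 and belongs to no total.

**Lemma 3.** *$\mathrm{CQA}^{card}$ is in $\Theta_2^p$ and $\mathrm{CQA}^{set}$ is in $\Pi_2^p$. The latter is in coNP unless $\Delta=\mathbb N$ and $\mathrm{wd}(H)\ge3$.*

*Proof.* Consider two tests on a set $S$: whether there is a repair within $S$, and whether there is one with $x_c\neq\kappa$. Both are in NP, since linear and integer programming are [15]. They are in P in the following cases:

- over $\mathbb R$ and $\mathbb R_{\ge0}$, by linear programming;
- over $\mathbb Z$, by computing one solution and a basis of the solution lattice [11];
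- over $\mathbb N$ with width at most 2, by Lemma 1, trying both $x_c\le\kappa-1$ and $x_c\ge\kappa+1$.

To refute a set-minimal answer, guess $S$, check that it passes the second test, and check that no set $S\setminus\{d\}$ with $d\in S$ passes the first. For the card-minimal answer, find the least size of a sufficient set by binary search with an NP oracle. Then ask whether a set of that size passes the second test. ∎

The following lemma concerns arbitrary linear equations in the changes $z_c=x_c-a_c$ of the updatable cells.

**Lemma 4.** *Suppose that the repairs are the solutions of a given system*
$$z_i+\sum_{j\notin B}N_{ij}z_j=d_i\qquad(i\in B), \tag{3}$$
*where $B$ is a set of cells. The set-minimal answer can be computed in polynomial time if $\Delta=\mathbb R$. The same holds if $\Delta=\mathbb Z$, all $N_{ij}\in\{0,\pm1\}$, and all $d_i\in\mathbb Z$.*

*Proof.* Join $i\in B$ to $j\notin B$ whenever $N_{ij}\neq0$, and *mark* the cells $i\in B$ with $d_i\ne0$. We claim that $c$ is relevant exactly when its connected component contains a marked cell. This decides the queries with $\kappa=a_c$.

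If the component has no marked cell, setting $z$ to zero on it preserves solutions. So no minimal repair changes $c$.

Otherwise take a shortest path $p_0,\dots,p_r=c$ from a marked cell to $c$. It has no chords, only $p_0$ is marked, and $p_k\in B$ exactly when $k$ is even. Let $S$ consist of $c$, the path cells outside $B$, and the cells of $B$ off the path.

Consider repairs within $S$. The equations of the cells off the path can always be satisfied, using those cells. The equation of $p_k$, for even $k$, involves only $p_k$ and its neighbours on the path, and $z_{p_k}=0$ if $k<r$. These equations successively determine nonzero values for $z_{p_1},z_{p_3},\dots$ and for $z_c$. In the integer case these values are integers. Hence $S$ is sufficient and $S\setminus\{c\}$ is not, which proves the claim.

Now let $\kappa\ne a_c$. If $c\in B$ and its row of $N$ is zero, the answer is true exactly when $\kappa=a_c+d_c$. Otherwise some solution has $z_c=0$. For $c\notin B$, set all variables outside $B$ to zero. For $c\in B$, set one variable $z_j$ with $N_{cj}\ne0$ to $d_c/N_{cj}$ and the other variables outside $B$ to zero. So some minimal repair leaves $c$ unchanged, and the answer is false. ∎

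**Remark.** Take any fixed set of aggregate equalities whose ground instances and selected tuples do not depend on measure values, as is the case for steady equalities. Grounding gives a linear system of polynomial size. Gaussian elimination either finds it unsolvable or brings it to the form (3). Thus $\mathrm{CQA}^{set}$ over $\mathbb R$ is in P for all such constraints, including those of the cash budget in [6].

We can now state the classification. The stars in the tables are explained by Theorem 3.

**Theorem 1 (Set-minimal semantics).** *For every $H$, the complexity of $\mathrm{CQA}^{set}$ is as follows. An entry applies to both modes unless a mode is named.*

| Domain | $\mathrm{wd}(H)=1$ | $\mathrm{wd}(H)=2$ | $\mathrm{wd}(H)\ge3$ |
|---|---|---|---|
| $\mathbb R$ | in P | in P | in P |
| $\mathbb Z$, updatable totals | in P | in P | in P |
| $\mathbb Z$, trusted totals | in P | in P | coNP-complete |
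| $\mathbb R_{\ge0}$ | coNP-complete\* | coNP-complete | coNP-complete |
| $\mathbb N$ | coNP-complete\* | coNP-complete | $\Pi_2^p$-complete |

**Theorem 2 (Card-minimal semantics).** *For every $H$ and each of the four domains, the complexity of $\mathrm{CQA}^{card}$ is as follows.*

| Family $H$ | Trusted totals | Updatable totals |
|---|---|---|
| one grouping | in P | in P |
| chain of two groupings | in P | DP-complete\* |
| chain of at least three groupings | in P | $\Theta_2^p$-complete\* |
| $\mathrm{wd}(H)\ge2$ | $\Theta_2^p$-complete | $\Theta_2^p$-complete |

**Theorem 3 (Unary numbers).** *If all numbers in the database and the query are integers written in unary, the starred problems are in P. All other entries are unchanged.*

The proofs are in the appendix.

## Conclusions and Future Work

For group-by sum constraints, the complexity of consistent answers depends only on the domain, the mode, the width of the family of groupings and, for chains, their length. The worst cases of the general framework already occur with two or three groupings.

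Two variants are not classified here. In the first, some summary tables are trusted and others are updatable. In the second, every nonempty group must have a stored total. Our upper bounds apply to the second variant, but several of our reductions omit totals.

## Appendix: Proofs of theorems

We reduce from the following problems.

- SAT, CLIQUE, and SUBSET SUM with positive items and target are NP-complete [4]. Hence deciding whether one SUBSET SUM instance is solvable and a second one is not is DP-complete.
- Deciding $\exists\bar y\,\forall\bar y'\,\neg\varphi$ for a propositional formula $\varphi$ is $\Sigma_2^p$-complete [18].
- Deciding whether a given vertex belongs to some minimum vertex cover is $\Theta_2^p$-complete [9]. So is the complementary problem, whether it belongs to every maximum independent set (see also [10]).

### A.1 Constructing databases

In every reduction, unused summary tables are left empty.

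**Rows and columns.** Suppose that the totals are divided into pairwise disjoint *rows* and pairwise disjoint *columns*. Such a configuration can be stored under any two incomparable groupings $X_1,X_2$. Write the row of each fact in an attribute of $X_1\setminus X_2$, its column in an attribute of $X_2\setminus X_1$, and a constant in the other dimension attributes. A fact with no row, or no column, receives a fresh name for which no total is stored.

**Three colours.** Now let the totals be nonempty sets of facts coloured 1, 2 or 3, with totals of the same colour disjoint. For $J\subseteq\{1,2,3\}$, a *$J$-component* is a connected component of the hypergraph on the facts whose edges are the totals with colours in $J$. The configuration is *separated* if, whenever $\{i,j,k\}=\{1,2,3\}$, every total of colour $i$ is the intersection of its $\{i,j\}$-component and its $\{i,k\}$-component.

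**Lemma 5.** *A separated configuration can be stored under any three pairwise incomparable groupings $X_1,X_2,X_3$.*

*Proof.* In attribute $A$ of a fact, write the name of its $J_A$-component, where $J_A=\{i:A\in X_i\}$. The facts of a total $g$ of colour $i$ then agree on $X_i$.

Conversely, suppose that $f$ agrees with them on $X_i$. Choose $A\in X_i\setminus X_k$. Since $J_A\subseteq\{i,j\}$, the fact $f$ lies in the $\{i,j\}$-component of $g$. By symmetry it lies in the $\{i,k\}$-component. Hence $f\in g$, and $g$ is exactly an $X_i$-group. ∎

**Wires.** An equation is *simple* if it equates an integer to a sum of terms $z$ or $1-z$ on distinct variables. We encode a system of simple equations as follows.

A variable $z$ with $R$ occurrences becomes a *wire* of facts $z^0,\dots,z^{4R+2}$. Each pair $\{z^j,z^{j+1}\}$ is a total of value 1, with colour 1 for even $j$ and colour 2 for odd $j$. When these totals hold, the wire carries the values $z,1-z,z,\dots$.

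The $r$-th occurrence of $z$ receives the *port* $z^{4r}$ if the term is $z$, and $z^{4r+1}$ if it is $1-z$. Each equation becomes a total of colour 3, consisting of its ports and having its constant as value. The assignments that satisfy all totals correspond exactly to the integer solutions over $\mathbb Z$, and to the 0/1 solutions over $\mathbb N$.

This configuration is separated. The $\{1,2\}$-components are the wires. Each port has one partner of colour 1 and one of colour 2. Ports on a wire are at distance at least 3, so all ports and partners are distinct. For $i\in\{1,2\}$, the $\{i,3\}$-component of an equation therefore consists of its ports and their partners of colour $i$. The two components of an equation intersect in its ports. Each of them meets a wire in at most one pair, because the equation is simple. The remaining $\{i,3\}$-components are single pairs or single facts. This verifies the condition for all three colours.

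**Chains.** Let $H$ be $X_1\subsetneq\dots\subsetneq X_h$. A total with an empty group must equal 0 and interacts with no other cell, so it can be handled directly and discarded. The other cells form a forest. The parent of a fact is the finest total containing it. The parent of a total is the finest total containing it among those of strictly coarser groupings. System (1) says that every total equals the sum of its children. Once a repair is known to exist, only the tree containing the queried cell matters.

Conversely, we can store any tree whose leaves are facts and whose paths from the root contain at most $h$ totals. Put $X_0=\emptyset$. In the attributes $X_i\setminus X_{i-1}$ of a fact, write the name of the $i$-th node on its path from the root, or its own name if the path is shorter. Store a total in $\mathit{Total}_{X_i}$ if it is the $i$-th node of its path.

### A.2 Proof of Theorem 1

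**(Membership)** The coNP and $\Pi_2^p$ bounds are in Lemma 3. The polynomial cases follow from Lemma 4:

- Over $\mathbb R$, use Gaussian elimination.
- Over $\mathbb Z$ with updatable totals, (1) already gives the form (3), with $B$ the set of totals and all $N_{ij}\in\{0,-1\}$.
- Over $\mathbb Z$ with width at most 2, the matrix is totally unimodular. Pivoting preserves this property and keeps the right-hand side integral, so elimination either detects unsolvability or gives the required form.

**(Hardness)** We show that relevance is NP-hard in cases (a)–(c) and $\Sigma_2^p$-hard in case (d).

**(a) Nonnegative domains, any $H$, either mode.** Given a SUBSET SUM instance, use the single total $g$ of Lemma 2. The stored values in $U$ are the items, $a_g$ is the target, and $a_c=1$. Then $\mu(S)$ is the sum of the items outside $S$. Condition (2) says that this sum equals the target.

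**(b) Nonnegative domains, width at least 2, either mode.** This reduction is needed for Theorem 3. Let $(G,k)$ be a CLIQUE instance with $G=(V,E)$, $k<|V|$ and $\binom k2\le|E|$. Put $W=|E|+1$. Create the following totals:

- for each edge $e=\{v,v'\}$, a row $r_e=\{y_{v,e},y_{v',e},y_e\}$ of value 1;
- for each vertex $v$, a column $h_v=\{u_v,s_v\}\cup\{y_{v,e}:e\ni v\}$ of value $W$;
- a row $g=\{c,s\}\cup\{u_v:v\in V\}$ of value $(|V|-k)W-|E|+\binom k2$.

Store 1 in $c$ and 0 in each $s_v$, and make all other facts void.

Let $S$ contain the void facts of $D'$. Let $I$ be the set of vertices $v$ such that $S$ contains none of $h_v$, $s_v$ and the rows $r_e$ with $e\ni v$. Every $I\subseteq V$ arises in this way, by a choice of the facts $s_v$ alone.

For $v\notin I$ we can take $u_v=0$ without using any row outside $S$. Indeed, we can change $h_v$, or put $W$ in $s_v$, or put $W$ in a fact $y_{v,e}$ with $r_e\in S$.

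For $v\in I$ we have $u_v=W-\sum_e y_{v,e}$. Each edge meeting $I$ contributes at most 1 to these sums altogether. All these contributions can be attained at once, with the facts $y_e$ filling the other rows. Hence
$$\mu(S)=|I|\,W-|E|+m(V\setminus I),$$
where $m(V\setminus I)$ is the number of edges inside $V\setminus I$. Since $W>|E|$, condition (2) holds exactly when $V\setminus I$ has $k$ vertices and $\binom k2$ edges.

**(c) $\Delta=\mathbb Z$, trusted totals, width at least 3.** Take a CNF formula with nonempty clauses $C_1,\dots,C_m$, and let $\pi_0,\dots,\pi_m$ be the first $m+1$ primes. Use an integer variable $y_\ell$ for each literal $\ell$, and one more variable $t$. All have initial value 0. Impose
$$\sum_{\ell\in C_j}y_\ell\equiv1\pmod{\pi_j}\quad(1\le j\le m),$$
$$y_v\equiv y_{\neg v}\pmod{\pi_0}\ \text{ for each propositional variable }v,\qquad t+\sum_v y_v\equiv1\pmod{\pi_0}.$$

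By the Chinese remainder theorem, the primes can be treated independently. So there is a solution vanishing outside a set $S$ of variables exactly when two conditions hold: $S$ meets every clause, and $S$ contains $t$ or a complementary pair $y_v,y_{\neg v}$. Consequently $t$ belongs to a minimal such set exactly when some set of literals with no complementary pair meets every clause. This means that the formula is satisfiable.

Replace each congruence $L\equiv b\pmod\pi$ by
$$L+\pi(r'-r)=b,\qquad 3r=2r',$$
with fresh variables $r,r'$ of initial value 1. The solutions of the second equation are $(2j,3j)$ for $j\in\mathbb Z$. Thus $r'-r$ is an arbitrary integer, and both variables always differ from their initial values.

Next make the equations simple. Move all variables to the left. Replace each term $kz$ by $|k|$ terms on fresh copies $z'$ of $z$, using $z'$ if $k>0$ and $1-z'$ if $k<0$, and adjusting the constant. Add $z+(1-z')=1$ for each copy, and give it the initial value of $z$. The primes are polynomially bounded, so the system has polynomial size.

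Encode the system by wires. In each wire, store alternately the initial value and 1 minus that value. In a repair, the facts representing an original variable or its copies are all changed if that variable differs from its initial value, and none is changed otherwise. The facts representing the variables $r,r'$ are always changed. So inclusion between changed sets depends only on which of the $y_\ell$ and $t$ are nonzero. Hence $t^0$ is relevant exactly when the formula is satisfiable.

**(d) $\Delta=\mathbb N$, width at least 3, either mode.** Consider $\exists y_1\cdots y_n\,\forall\bar y'\,\neg\varphi$ with $n\ge1$. Introduce a variable $p_\ell$ for each of the $2n$ literals on $y_1,\dots,y_n$, and put
$$\psi=\Big(\bigwedge_i(p_{y_i}\vee p_{\neg y_i})\Big)\to\Big(\varphi\wedge\bigwedge_\ell(p_\ell\to\ell)\Big).$$
This formula is satisfiable, by making every $p_\ell$ false.

Call a set $I$ of $n$ literals *blocking* if no model of $\psi$ makes $p_\ell$ true for all $\ell\in I$. If $I$ omits both literals of some variable, it is not blocking, since the premise can be falsified. Otherwise $I$ is an assignment to $y_1,\dots,y_n$, and it is blocking exactly when it has no extension satisfying $\varphi$. So the quantified formula is true exactly when a blocking set exists.

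Convert $\psi$ to CNF with auxiliary variables, so that no clause repeats a variable. Write a clause with $k$ literals as the simple equation saying that its literals and $k-1$ fresh variables sum to $k$. The 0/1 solutions of this system project onto the models of $\psi$.

Encode the system by wires, giving each $p_\ell$ one additional port $f_\ell$ that carries its value. Put $W=n+2$ and add the following totals:

- $h_\ell=\{f_\ell,u_\ell,s_\ell\}$ for each literal $\ell$, of colour 3 and value $W$;
- $g=\{c,s\}\cup\{u_\ell:\ell\text{ a literal}\}$, of colour 1 and value $nW$.

Store $n$ in $c$ and 0 in each $s_\ell$, and make all other facts void.

The configuration is still separated. The $\{1,2\}$-component of $g$ is $g$. Its $\{1,3\}$-component consists of $g$, the totals $h_\ell$, and the colour-1 partners of the $f_\ell$. This component meets each wire in at most one pair. The $\{2,3\}$-component of $h_\ell$ adds to $h_\ell$ only the colour-2 partner of $f_\ell$, which is outside that $\{1,3\}$-component.

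By Lemma 2, it remains to show that a blocking set exists exactly when some $S$ containing the void facts of $D'$ satisfies
$$nW-n<\mu(S)\le nW. \tag{4}$$

Suppose that $I$ is blocking. Let $S$ consist of the void facts of $D'$ and the $s_\ell$ with $\ell\notin I$. Then $\mu(S)$ is the minimum of $\sum_{\ell\in I}(W-p_\ell)$ over the models of $\psi$. At most $n-1$ of these $p_\ell$ can be 1 together, so (4) holds.

Conversely, let $S$ satisfy (4). Let $I$ be the set of literals $\ell$ such that $h_\ell\notin S$, $s_\ell\notin S$, and at least one of the two wire totals containing $f_\ell$ is outside $S$. For $\ell\in I$, every repair of $D'$ within $S$ has $f_\ell\le1$ and $u_\ell=W-f_\ell$. Therefore
$$\mu(S)\ge|I|(W-1). \tag{5}$$

Now take any model of $\psi$, and put a corresponding 0/1 solution on the wires. For $\ell\in I$ set $u_\ell=W-p_\ell$. For $\ell\notin I$ set $u_\ell=0$, and satisfy $h_\ell$ in one of three ways. If $h_\ell\in S$, adjust it. Otherwise, if $s_\ell\in S$, adjust $s_\ell$. Otherwise both wire totals of $f_\ell$ are in $S$, so set $f_\ell=W$ and adjust them. This is a repair of $D'$ within $S$. Hence every model of $\psi$ satisfies
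$$\mu(S)\le\sum_{\ell\in I}(W-p_\ell). \tag{6}$$

Since $(n+1)(W-1)>nW$, (4) and (5) give $|I|\le n$. Since $(n-1)W<nW-n$, (4) and (6) give $|I|\ge n$. If $I$ were not blocking, (6) would give $\mu(S)\le nW-n$, contrary to (4). So $I$ is blocking. ∎

### A.3 Proof of Theorem 2

**(Membership)** The $\Theta_2^p$ bound is in Lemma 3. Three cases remain.

**(a) One grouping, updatable totals.** Each tree needs at most one change. The new value is determined by the cell chosen, so its card-minimal repairs can be listed.

**(b) A chain, trusted totals.** Moving the child totals to the right-hand side gives equations $\sum_{f\in P}x_f=b$ on disjoint sets $P$ of facts. The solvability of each is immediate to test. Assume that all are solvable. A fact in no equation is never changed, so consider the equation containing $c$.

Write $a(S)=\sum_{f\in S}a_f$ and $\delta=a(P)-b$. If at most one change is needed, list the card-minimal repairs. Otherwise $\Delta$ is nonnegative and $\delta>0$, and a set $S\subseteq P$ is sufficient exactly when $a(S)\ge\delta$. Sorting gives the least size $k\ge2$ of such a set.

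Some card-minimal repair keeps $c$ exactly when there are $k$ other facts in $P$ and the $k$ largest of them form a sufficient set. If $S$ is sufficient, contains $c$ and has size $k$, the repairs within $S$ give $x_c$ exactly the values in $\Delta\cap[0,a(S)-\delta]$. The largest such interval comes from $c$ and the $k-1$ largest other facts. We thus know all values of $x_c$ in card-minimal repairs.

**(c) A chain of two groupings, updatable totals.** For a node $u$ of the forest, call a repair of its subtree *optimal* if it has the fewest changes. Let $Z(u)$ be the set of values of $u$ in these repairs.

Let $r$ be the root of the tree containing $c$. We may assume that $r$ is a total. Each child $w$ of $r$ is a fact or a total of facts, so its optimal repairs have at most one change and can be listed. Let $\sigma_w$ be the sum of the stored facts in its subtree. Then
$$\sigma_w\in Z(w)\subseteq\{a_w,\sigma_w\}.$$

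Let $\beta$ be the number of children with $a_w\ne\sigma_w$. Call a repair *basic* if it is optimal on the subtree of every child. A basic repair has at most $\beta+1$ changes. Every repair has at least $\beta$ changes, with equality exactly when it is basic and keeps $r$. Consider the NP statements

- $Y$: some repair has $\beta$ changes;
- $F_j$: some repair with at most $j$ changes falsifies the query.

We can test in polynomial time whether some basic repair falsifies the query. For $c\ne r$ we inspect the listed repairs. For $c=r$ we test whether some $Z(w)$ has two elements or $\sum_w\sigma_w\ne\kappa$. If such a repair exists, the consistent answer is $Y\wedge\neg F_\beta$, which is a DP condition.

Suppose that none exists. Then the answer is $Y\vee\neg F_{\beta+1}$. We show that this reduces to a single NP or coNP condition.

If $c=r$, every $Z(w)$ is a singleton. So $Y$ can be decided in polynomial time, and what remains is in coNP.

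Otherwise $c$ lies in the subtree of a child $w$. A witness for $F_{\beta+1}$ must make exactly one change more than the optimum in that subtree. It must then be optimal on the other children and keep $r$. Define
$$L=\Big\{a_r-\sum_{w'\ne w}y_{w'}\ :\ y_{w'}\in Z(w')\Big\},$$
where $w'$ ranges over the other children. Let $Q$ be the set of values of $w$ in those repairs of its subtree that falsify the query and have one change more than the optimum. Then $Y$ says that $L$ meets $Z(w)$, and $F_{\beta+1}$ says that $L$ meets $Q$.

If $w$ is a total with $a_w=\sigma_w$, then $Q$ is empty and the answer is true. In the other cases we can compute a set $J$, equal to $\Delta$ or to some $\{y\in\Delta:y\ge\theta\}$, such that
$$J\subseteq Q\cup Z(w)\subseteq J\cup\{a_w\}. \tag{7}$$

If $w$ is a fact, then $c=w$ and $\kappa=a_w$, and we take $J=\Delta$.

If $w$ is a violated total, changing $w$ alone is optimal. So $\kappa=a_c$ when $c$ is a fact, and $\kappa=\sigma_w$ when $c=w$. In the first case take $J=\sigma_w-a_c+\Delta$. In the second, take the union of the sets $\sigma_w-a_f+\Delta$ over $f\in w$. A falsifying repair with two changes either keeps $w$, or changes $w$ and one fact, and in the latter case it gives $w$ a value in $J$. Conversely, each value in $J\setminus\{\sigma_w\}$ is obtained by changing one fact and setting $w$ to the new sum, in a way that falsifies the query. This repair is not optimal, by our assumption, so its value belongs to $Q$. This proves (7).

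The number $\max L$ can be computed in polynomial time. If it belongs to $J$, then $L$ meets $Q\cup Z(w)$. The answer is then true exactly when $Y$ holds, an NP condition.

Otherwise $L$ misses $J$. By (7), the answer is false exactly when $a_w\in Q\setminus Z(w)$ and $a_w\in L$. The first condition is decided by trying all pairs of facts of $w$, with the tests of Lemma 3. The second is in NP. So the answer is a coNP condition.

In every case we have computed, in polynomial time, a conjunction of an NP condition and a coNP condition. Hence the problem is in DP.

**(Hardness)** All stored values below, and all values in the repairs we construct, are natural numbers. The arguments apply to all four domains. We write $\alpha(G)$ for the independence number of a graph $G$.

**(d) Width at least 2, either mode.** Take a graph $G=(V,E)$ and a vertex $v^*$. We may assume that there are no isolated vertices. Create a row of value $\deg v$ for each vertex $v$, and a column of value 1 for each edge $e$. For each incidence $v\in e$, create a fact in row $v$ and column $e$. Give every total one further *private* fact, belonging to no other total. Store 0 in all facts.

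Given a repair $x$, form the graph whose nodes are the totals and whose edges are the changed incidence facts. Call a component *closed* if none of its totals or private facts is changed. A component with $k$ nodes accounts for at least $k-1$ changes, and for at least $k$ if it is not closed.

Consider a closed component with rows $U\subseteq V$ and columns $C\subseteq E$. Summing its facts by rows and by columns gives
$$\sum_{v\in U}\deg v=|C|.$$
In particular, $U$ and $C$ are both nonempty. By connectedness, every edge in $C$ meets $U$. The equality then forces $U$ to be independent and $C$ to consist of all edges meeting $U$. Connectedness now gives $|U|=1$.

Thus each closed component consists of one vertex and all its edges. As components are disjoint, these vertices form an independent set $I(x)$, and
$$|\lambda(x)|\ge|V|+|E|-|I(x)|.$$

Conversely, let $I$ be independent. Put 1 in all incidence facts of the vertices in $I$, and satisfy each remaining total through its private fact. This repair has exactly $|V|+|E|-|I|$ changes. It changes the private fact of every vertex outside $I$.

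So the optimum is $|V|+|E|-\alpha(G)$, and $I(x)$ is a maximum independent set for every card-minimal $x$. It follows that the private fact of $v^*$ is 0 in all card-minimal repairs exactly when $v^*$ belongs to every maximum independent set.

**Optimal repairs of trees.** For the last two cases, totals are updatable. For a total $u$ with children $w_1,\dots,w_m$, let $\Sigma(u)$ be the sumset $Z(w_1)+\dots+Z(w_m)$. Counting changes gives two rules.

- **(R1)** If $a_u\in\Sigma(u)$, the optimal repairs are those that keep $u$ and are optimal on every child. In particular, $Z(u)=\{a_u\}$.
- **(R2)** If $a_u\notin\Sigma(u)$, the optimum exceeds the sum of the children's optima by one. Every combination of optimal repairs of the children extends to an optimal repair, which changes $u$. Moreover, $\Sigma(u)\subseteq Z(u)\subseteq\Sigma(u)\cup\{a_u\}$.

An *item* of weight $b>0$ is a total of stored value $b$ whose only child is a fact of stored value 0. Its set $Z$ is $\{0,b\}$. If all children of $u$ are items, then $\Sigma(u)$ is the set of subset sums of their weights.

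**(e) A chain of two groupings.** Take SUBSET SUM instances $I$ and $J$, with targets $A$ and $B$. Let $M$ exceed $A$ plus the sum of the items of $I$. Let $K$ exceed $A+MB$ plus the sum of the items of $I$ and $M$ times the sum of the items of $J$.

Create a root of value $K+MB+A$. Its children are the items of $I$, the items of $J$ multiplied by $M$, and two items $e,e'$ of weights $K+MB$ and $K+A$.

A subset whose weight is the root's value contains exactly one of $e$ and $e'$. By the choice of $M$, there is such a subset containing $e$ exactly when $I$ is solvable, and one containing $e'$ exactly when $J$ is solvable.

Ask whether the total $e'$ has value 0. If neither instance is solvable, the answer is false by (R2). Otherwise, by (R1), it is true exactly when $J$ is unsolvable. Hence the answer is true exactly when $I$ is solvable and $J$ is not. This proves DP-hardness.

**(f) A chain of at least three groupings.** Take a graph $G$ on $n$ vertices and a vertex $v^*$. For $0\le k\le n$, construct SUBSET SUM instances $I_k$ and $J_k$ that are solvable exactly when $\alpha(G-v^*)\ge k$ and $\alpha(G)\ge k+1$, respectively. The vertex $v^*$ belongs to every maximum independent set exactly when $\alpha(G-v^*)<\alpha(G)$, that is, when
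$$\text{for every }k,\quad I_k\text{ is unsolvable or }J_k\text{ is solvable}. \tag{8}$$

Let $A_k$ and $B_k$ be the two targets, and let $T_k$ be the sum of the items of $I_k$. By adding an item larger than $A_k$, we may assume that $T_k>A_k$. Multiply $I_k$ by $B_k$ and $J_k$ by $T_k-A_k$. The new values satisfy $T_k-A_k=B_k$. Let $M$ exceed the sum of all items of all these instances.

For each $k$, create a total $u_k$ of value $M^kA_k$, whose children are the items of $I_k$ multiplied by $M^k$. Create a root $r$ of value $\sum_kM^kT_k$. Its children are the totals $u_k$ and, for each $k$, the items of $J_k$ multiplied by $M^k$. This tree has three levels of totals.

By (R1) and (R2), we have $Z(u_k)\subseteq M^k\{0,\dots,T_k\}$. If $I_k$ is solvable, then $Z(u_k)=\{M^kA_k\}$. Otherwise $M^kT_k\in Z(u_k)$.

No carries occur in base $M$. So $a_r\in\Sigma(r)$ exactly when, for every $k$, the digit $T_k$ is the sum of an element of $M^{-k}Z(u_k)$ and a subset sum of $J_k$. If $I_k$ is unsolvable, this holds with the empty subset. If $I_k$ is solvable, it holds exactly when $T_k-A_k=B_k$ is a subset sum of $J_k$. Thus $a_r\in\Sigma(r)$ is equivalent to (8).

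By (R1) and (R2), this is also equivalent to $x_r=a_r$ holding in every card-minimal repair. This proves $\Theta_2^p$-hardness. ∎

### A.4 Proof of Theorem 3

**(Hardness)** Reductions (b), (c) and (d) of A.2 and reduction (d) of A.3 use polynomially bounded integers. Together they cover all the unstarred lower bounds.

**(Membership)** Let $H$ be a chain. We may assume that a repair exists, and consider only the tree containing $c$.

Given $S$, let the *range* of a cell $u$ be $\Delta$ if $u\in S$, and $\{a_u\}$ otherwise. Let $R_S(u)$ be the set of values of $u$ in the repairs of its subtree within $S$. For a fact, this is its range. For a total, it is the intersection of its range with the sumset of the sets $R_S(w)$ of its children.

By induction, each $R_S(u)$, and each partial sumset over the first few children, is empty or an interval of $\Delta$. Its finite endpoints are integers of absolute value at most $\sum_d|a_d|$. So only polynomially many sets can occur. Dynamic programming from the leaves, adding one child at a time, therefore computes in polynomial time:

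1. all pairs $(R_S(r),R_{S\cup\{c\}}(r))$ that occur at the root $r$;
2. the least $|S|$ with $R_S(r)\neq\emptyset$;
3. the same minimum after intersecting the range of $c$ with $(-\infty,\kappa-1]$, or with $[\kappa+1,\infty)$.

In the third computation, the bound on the endpoints grows by $|\kappa|+1$.

By Lemma 1, a repair within $S$ with $x_c\ne\kappa$ exists exactly when there is one with $|x_c-\kappa|\ge1$. So the card-minimal answer is false exactly when one of the minima in item 3 equals the minimum in item 2. Item 1 decides whether $c$ is relevant, and so gives the set-minimal answer when $\kappa=a_c$.

It remains to treat the set-minimal semantics when $\kappa\ne a_c$. If some repair keeps $c$, the answer is false. This always happens with updatable totals: choose the facts so that $c$ has its stored value, and recompute the totals.

So assume that totals are trusted and that every repair changes $c$. Consider the equation containing $c$, in the notation of A.3(b). If $\{c\}$ is sufficient for it, this is its only minimal sufficient set, and $x_c$ is determined.

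Otherwise $\Delta$ is nonnegative, $\delta>0$, and each minimal sufficient set $S$ contains $c$ and another fact. The repairs within $S$ give $x_c$ all values in $\Delta\cap[0,a(S)-\delta]$. The answer is therefore true exactly when $\kappa=0$ and no minimal sufficient set has $a(S)>\delta$. A minimal sufficient set with $a(S)>\delta$ is a set $S\subseteq P$ with
$$\delta<a(S)<\delta+\min_{f\in S}a_f .$$
To look for one, try each stored value $m$, and test whether the facts of $P$ with value at least $m$ have a subset sum strictly between $\delta$ and $\delta+m$. For unary numbers this takes polynomial time. ∎
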